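# The Trimmed Lasso: Conditioning and Iteration Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard heuristic for trimmed Lasso regression alternates between sorting the coefficients and solving a Lasso problem. It is known to stop after finitely many iterations. We ask how many, in terms of the number $k$ of trimmed coefficients and the condition number $\kappa$ of $X'X$, and show the following:

1. If zero coefficients are assigned a zero subgradient, the scheme stops within $O(k\kappa)$ iterations. The bound does not depend on the dimension, the response, the penalty parameters or the starting point.

2. This bound is optimal up to a constant factor for $2\le\kappa\le e^{\sqrt k/100}$, and up to a power of $\log\kappa$ for $2\le\kappa\le 2^{3^k}$. In the first range, for large $k$ and $\kappa\ge C\log k$, the examples have only $p=2k$ features and start from a Lasso or least squares solution. In particular, the scheme can take $e^{\Omega(\sqrt p)}$ iterations.

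3. For fixed $k$, under the same convention, the worst case lies between the orders $\kappa^{1-3^{-k}}$ and $\kappa^{1-\epsilon_k}$ for some $\epsilon_k>0$. For $k=1$ its order is exactly $\kappa^{2/3}$.

## 1 Introduction

Nonconvex penalized regression problems are often handled by solving a sequence of Lasso problems. Each step uses mature software, so the cost of the approach depends mainly on the length of the sequence. We study this length for the trimmed Lasso.

### Context

Let $X$ be a design matrix with $p$ columns and let $y$ be a response vector. For $1\le k<p$, the trimmed Lasso penalty is $T_k(\beta)=\sum_{i>k}|\beta_{(i)}|$, where $|\beta_{(1)}|\ge\dots\ge|\beta_{(p)}|$. Bertsimas, Copenhaver and Mazumder [6] study the problem
$$\min_\beta\ f(\beta):=\tfrac12\|y-X\beta\|_2^2+\lambda T_k(\beta)+\eta\|\beta\|_1. \tag{1}$$
We allow any $\lambda>0$ and $\eta\ge0$. Recovery guarantees and other algorithms for this penalty appear in [3, 17].

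### The alternating scheme

The objective is a difference $f=f_1-f_2$ of the convex functions
$$f_1(\beta)=\tfrac12\|y-X\beta\|_2^2+(\lambda+\eta)\|\beta\|_1,\qquad f_2(\beta)=\lambda\sum_{i\le k}|\beta_{(i)}|.$$
Repeated linearization of $f_2$ gives the method of Gotoh, Takeda and Tono [11], which is Algorithm 1 of [6].

> **Algorithm 1.** Given $\beta^0$, perform the following for $t=0,1,\dots$, and stop once $f(\beta^{t+1})=f(\beta^t)$.
>
> 1. Let $S_t$ index $k$ entries of $\beta^t$ of largest magnitude, with ties broken arbitrarily. Set $\gamma^t_i=\lambda\operatorname{sgn}(\beta^t_i)$ for $i\in S_t$ and $\gamma^t_i=0$ otherwise.
> 2. Let $\beta^{t+1}$ minimize $F_t(\beta):=f_1(\beta)-\langle\gamma^t,\beta\rangle$.

We use $\operatorname{sgn}(0)=0$. This convention matters only when an iterate has fewer than $k$ nonzero entries, and only for our upper bounds (see Observation 2.3). In all of our examples the subgradient $\gamma^t$ is unique.

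### Earlier work

*Convergence guarantees.* Theorem 5.1 of [6], which builds on [11, 15], gives finite termination and a linear rate, without quantifying either. The underlying argument is that no linearization can recur, and there are $2^k\binom pk$ extreme ones. General analyses of difference-of-convex methods [1, 18] bound the time to reach approximate stationarity in terms of the initial objective gap. For the related clipped Lasso, Zhang [19] shows that the estimation error contracts geometrically to the statistical level, under sparse eigenvalue conditions and a sparse linear model.

*Slow examples for other alternating methods.* Symmetric threshold networks admit energy bounds on their running time [10] and can have exponentially long transients [9]. The $k$-means method has similar upper bounds [12] and superpolynomial and exponential lower bounds [4, 16]. These are the closest precedents we know. Our setting requires a positive definite coupling matrix, and we seek the exact dependence on its spectrum.

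*Global optimization.* Hardness results such as [7, 14] concern the quality or sparsity attainable in polynomial time. They do not bound the time that a local method needs to stop.

### What this paper shows

We are not aware of earlier matching bounds on the stopping time of Algorithm 1. Our contributions are as follows.

1. We prove the upper bound $8k\kappa+k+2$. The proof combines a standard sufficient-decrease argument with the observation that one iteration removes all dependence on $y$ and $\beta^0$.

2. We construct matching examples. The main one behaves like a train of gears, each turning three times as fast as its driver. A constant-factor loss of energy at each gear would cost a power of $\kappa$. We make the losses summable and use a maximum principle to show that no gear slips.

3. We show that the lower bound $\Omega(k\kappa)$ cannot hold for all $\kappa$. For every fixed $k$ there is a power saving, and we find the exact exponent for $k=1$.

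### Paper structure

Section 2 states the main theorem and proves the general upper bound. Section 3 reduces the design of examples to a discrete selection process and treats $\kappa\le k$. Section 4 presents the gear train, and Section 5 treats small $k$. Section 6 concludes. The upper bounds for fixed $k$ are proved in Appendix A.

## 2 The main result and a general upper bound

Throughout, $X$ has full column rank, $mI\preceq X'X\preceq LI$ and $\kappa=L/m$. Unmarked norms are Euclidean or spectral.

Let $N(k,\kappa)$ be the supremum of the number of iterations of Algorithm 1. It is taken over all dimensions, all $X$ for which $X'X$ has condition number at most $\kappa$, all $y,\lambda,\eta,\beta^0$, and all ways of breaking ties.

**Theorem 2.1.** *There are absolute constants $c,C>0$ such that the following hold for all $k\ge1$ and $\kappa\ge2$.*

*(a) $N(k,\kappa)\le 8k\kappa+k+2$.*

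*(b) If $\kappa\le\max\{k,e^{\sqrt k/100}\}$, then $N(k,\kappa)\ge c\,k\kappa$.*

*(c) If $\kappa\le2^{3^k}$, then $N(k,\kappa)\ge c\,k\kappa/(\log_2\kappa)^C$.*

*(d) There are $\epsilon_k,C_k>0$, depending only on $k$ and with $\epsilon_1=1/3$, such that*
$$C^{-k}\kappa^{1-3^{-k}}\le N(k,\kappa)\le C_k\,\kappa^{1-\epsilon_k}.$$

*The lower bounds hold for every prescribed $\lambda>0$ and $\eta\ge0$.*

We first collect the inequalities behind all of the upper bounds. Write $e_t=f(\beta^t)-f(\beta^{t+1})$. For $t\ge1$, let $r_t$ be the number of indices $i$ with $\gamma^t_i\beta^t_i\ne0$ and $\gamma_i^t\ne\gamma_i^{t-1}$.

**Lemma 2.2.** *Along any run of Algorithm 1:*

*(i) $e_t\ge\frac m2\|\beta^{t+1}-\beta^t\|^2$ for $t\ge0$.*

*(ii) $e_t\ge r_t\lambda^2/(2L)$ for $t\ge1$.*

*(iii) $\sum_{t\ge1}e_t\le2k\lambda^2/m$.*

*(iv) For $1\le s<t$, the quantity $B_{s,t}=\langle\gamma^{t-1}-\gamma^{s-1},\beta^t-\beta^s\rangle$ satisfies*
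$$B_{s,t}\ge m\|\beta^t-\beta^s\|^2\qquad\text{and}\qquad B_{s,t}\ge e_s+\dots+e_{t-2}.$$

*Proof.* We have $F_t\ge f$, with equality at $\beta^t$. Since $F_t$ is $m$-strongly convex and is minimized at $\beta^{t+1}$, part (i) follows. Optimality also gives $\gamma^{t-1}\in\partial f_1(\beta^t)$.

For (ii), let $d_i=\gamma_i^t/L$ on the $r_t$ counted indices and $d_i=0$ elsewhere. Adding $d$ moves nonzero entries of $\beta^t$ away from zero, so the $\ell_1$ term is linear along this move. Hence
$$f(\beta^{t+1})\le F_t(\beta^t+d)\le f(\beta^t)-\langle\gamma^t-\gamma^{t-1},d\rangle+\tfrac L2\|d\|^2\le f(\beta^t)-\frac{r_t\lambda^2}{2L}.$$

For (iii), note that $\|\gamma^0\|\le\lambda\sqrt k$ and that $f_2$ is $\lambda\sqrt k$-Lipschitz. Therefore every $\beta$ satisfies
$$f(\beta)\ge f(\beta^1)-2\lambda\sqrt k\,\|\beta-\beta^1\|+\tfrac m2\|\beta-\beta^1\|^2\ge f(\beta^1)-2k\lambda^2/m.$$

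The first inequality in (iv) is strong monotonicity of $\partial f_1$. For the second, $F_{s-1}(\beta^s)\le F_{s-1}(\beta^t)$ rearranges to $F_{t-1}(\beta^s)\le F_{t-1}(\beta^t)+B_{s,t}$. The left side is at least $f(\beta^s)$, and $F_{t-1}(\beta^t)\le f(\beta^{t-1})$. ∎

*Proof of Theorem 2.1(a).* Let the iterations be $t=0,\dots,N-1$. Parts (ii) and (iii) give $\sum_t r_t\le4k\kappa$.

If $\gamma^t=\gamma^{t-1}$, the algorithm stops at iteration $t$. So for $1\le t\le N-2$, either $r_t\ge1$, or $\gamma^t$ arises from $\gamma^{t-1}$ by setting at least one nonzero entry to zero. The first case occurs at most $4k\kappa$ times. Since $\|\gamma^0\|_0\le k$ and $\|\gamma^t\|_0\le\|\gamma^{t-1}\|_0+r_t$, the second occurs at most $k+4k\kappa$ times. ∎

**Observation 2.3.** To certify local optimality at degenerate points, [6, Appendix C] requires $\gamma^t$ to have exactly $k$ entries $\pm\lambda$, even when $\|\beta^t\|_0<k$. Lemma 2.2 holds for that variant as well. It bounds by $4k\kappa+2$ the number of iterations at which $\|\beta^t\|_0\ge k$. We make no claim about the variant's other iterations.

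## 3 Selection dynamics and a first example

In our examples all coefficients stay positive, and Algorithm 1 becomes a process on $k$-element sets. We describe this process in Section 3.1 and give a Toeplitz example in Section 3.2.

### 3.1 A reduction

Write $\operatorname{top}_k(v)$ for the set of indices of the $k$ largest entries of $v$. We use this notation only when the $k$th largest entry strictly exceeds the next.

**Lemma 3.1.** *Let $Q\succ0$ and $b\in\mathbb R^p$. Suppose that the $k$-element sets $S_0,\dots,S_\ell$ satisfy*
$$S_{t+1}=\operatorname{top}_k(b+Q\mathbf 1_{S_t})\ne S_t\qquad(0\le t<\ell). \tag{2}$$
*For every $\lambda>0$ and $\eta\ge0$, there is an instance of (1) with $X'X=Q^{-1}$ on which Algorithm 1 performs at least $\ell$ iterations from any positive $\beta^0$ with $\operatorname{top}_k(\beta^0)=S_0$.*

*Proof.* Choose $M$ so large that $\beta(S):=\lambda(M\mathbf 1+b+Q\mathbf 1_S)$ is positive for every subset $S$. Set
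$$X=Q^{-1/2},\qquad y=X\hat\beta,\qquad \hat\beta=\lambda(M\mathbf 1+b)+(\lambda+\eta)Q\mathbf 1. \tag{3}$$
Then $\nabla f_1(\beta(S))=Q^{-1}(\beta(S)-\hat\beta)+(\lambda+\eta)\mathbf 1=\lambda\mathbf 1_S$. By induction, the algorithm selects $S_t$ and computes $\beta^{t+1}=\beta(S_t)$. If it stopped at an iteration $t<\ell$, Lemma 2.2(i) would give $\beta^{t+1}=\beta^t$, and hence $S_{t+1}=S_t$. ∎

### 3.2 A sliding window

In the first example the selected set is an interval that climbs a gentle slope, one position per iteration.

**Proposition 3.2.** *If $k\ge8$ and $2\le\kappa\le k$, then $N(k,\kappa)\ge k\kappa/42$.*

*Proof.* Let $w=\lfloor\kappa\rfloor$, $\ell=\lfloor(w-1)(k-1)/6\rfloor$ and $p=k+\ell$. Define
$$\varphi(d)=\tfrac12\big(1-|d|/w\big)_+,\qquad Q_{ij}=\delta_{ij}+\varphi(i-j),\qquad b_i=\varepsilon i,\qquad \varepsilon=\frac{3}{2(k-1)}<\frac14 .$$
The matrix $(\varphi(i-j))$ is a positive multiple of a Gram matrix of interval indicators, and its row sums are at most $w/2$. Thus $I\preceq Q\preceq\kappa I$.

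Put $\Phi(d)=\varphi(1)+\dots+\varphi(d)$ and $\Sigma=(w-1)/4$. The sequence $\Phi$ is concave, vanishes at $0$, and equals $\Sigma$ for $d\ge w-1$. It is therefore subadditive, and $\Phi(d)\ge\min\{d/4,\Sigma\}>\varepsilon d$ for $1\le d<\ell$.

Let $S_t=\{t+1,\dots,t+k\}$, and let $v(u)$ be entry $t+u$ of $b+Q\mathbf 1_{S_t}$, minus $\varepsilon t$. Then $v(k+1)=\Sigma+\frac32+2\varepsilon$. The other entries compare with it as follows.

- For $2\le u\le k$, we have $v(u)=\frac32+\Phi(u-1)+\Phi(k-u)+\varepsilon u\ge v(k+1)$.
- We have $v(1)=v(k+1)-\varepsilon$, and $v(u)\le\Sigma$ for $u\le0$.
- For $1\le d<\ell$, we have $v(k+1+d)=v(k+1)-\Phi(d)+\varepsilon d<v(k+1)$.

So (2) holds. Finally, $\ell\ge(w-1)(k-1)/12\ge k\kappa/42$. ∎

Here every iteration uses a new feature. The next construction reuses its features many times.

## 4 A gear train

We now prove the main lower bound. Section 4.1 encodes angles by sign vectors, Section 4.2 couples these into a train, and Section 4.3 analyzes the motion.

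**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $k\ge C$, $C\log k\le\kappa\le e^{\sqrt k/100}$, $\lambda>0$ and $\eta\ge0$. There is an instance of (1) with a $2k\times2k$ design, for which $X'X$ has condition number at most $\kappa$, such that Algorithm 1 performs at least $ck\kappa$ iterations when started from the minimizer of*
$$\tfrac12\|y-X\beta\|^2+\nu\|\beta\|_1$$
*for any $\nu\in[0,\lambda+\eta]$.*

The largest permitted $\kappa$ gives $e^{\Omega(\sqrt p)}$ iterations with $p=2k$ features.

### 4.1 Signs and wheels

Let $P$ be a symmetric $k\times k$ matrix with $P\succeq\mu I$, where $\mu>0$, and let $h\in\mathbb R^k$. Define
$$Q=\frac12\begin{pmatrix}\mu I+P&\mu I-P\\ \mu I-P&\mu I+P\end{pmatrix},\qquad b=\frac12\begin{pmatrix}h\\-h\end{pmatrix}.$$
The eigenvalues of $Q$ are $\mu$ and those of $P$, so its condition number is $\|P\|/\mu$.

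Encode $s\in\{\pm1\}^k$ by the set $S$ with $\mathbf 1_S=\frac12(\mathbf 1+s,\mathbf 1-s)$. Then $b+Q\mathbf 1_S=\frac\mu2\mathbf 1+\frac12(h+Ps,-h-Ps)$. If $h+Ps$ has no zero entry, the update in (2) is
$$s^{t+1}=\operatorname{sgn}(h+Ps^t). \tag{4}$$
Moreover $Q\mathbf 1=\mu\mathbf 1$. For the instance (3), each starting point in Theorem 4.1 is therefore the positive vector $\hat\beta-\nu\mu\mathbf 1$, which is ordered in the same way as $b$. It yields $s^0=\operatorname{sgn}(h)$.

A *wheel* of even size $n$ is a block of $n$ coordinates $s(\omega)$, indexed by the angles $\omega=(a-\frac12)\pi/n$ for $a=1,\dots,n$. We extend vectors on a wheel by the rule $s(\omega+\pi)=-s(\omega)$. The wheel is *in position* $\theta\in(\pi/n)\mathbb Z$ if
$$s(\omega)=\operatorname{sgn}\sin(\theta-\omega).$$
Storing a position in a self-sustaining active region is an idea from neural field and ring attractor models [2, 5].

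For $r\in\{1,3\}$, define the real-linear map
$$Z_r(s)=\mathrm i\,\sin\Big(\frac{r\pi}{2n}\Big)\sum_{0<\omega<\pi}s(\omega)e^{\mathrm ir\omega}.$$
The summand has period $\pi$, so we may sum over $\theta-\pi<\omega<\theta$ instead. A geometric series and the Cauchy–Schwarz inequality give, respectively,
$$Z_r(s)=e^{\mathrm ir\theta}\ \text{ in position }\theta,\qquad\quad |Z_r(s)|^2\le\frac{r^2\pi^2}{4n}\|s\|^2\ \text{ for all }s\in\mathbb R^n. \tag{5}$$
Thus both $e^{\mathrm i\theta}$ and $e^{3\mathrm i\theta}$ are linear functions of the state. This lets a quadratic form act as a gear of ratio three.

### 4.2 The construction

Fix an integer $J\ge1$ and a real number $K\ge J$, and put $\mu=1/25000$. We use wheels $0,\dots,J$. The size $n_j$ of wheel $j$ is the least multiple of $6$ that is at least
$$3^j/K+1000\min\{2^j,J\}.$$
Since $n_j\le3^j/K+1006\min\{2^j,J\}$, we have
$$\sum_{j\le J}\frac1{n_j}\le\frac4{1000},\qquad \sum_{j<J}\frac{n_j}{3^j}\le3019,\qquad \sum_{j\le J}n_j\le\frac{3^{J+1}}{2K}+1006J(J+1). \tag{6}$$
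Assume that $k\ge\sum_jn_j$, and call the remaining coordinates padding.

Let $\sigma_j=\sin(\pi/(2n_j))$, and define weights by
$$a_0=1,\qquad a_j=a_{j-1}\frac{\sin(3\pi/(2n_j))}{\sigma_j}=a_{j-1}(3-4\sigma_j^2).$$
By (6), $3^j/2\le a_j\le3^j$. Writing $s_j$ for the block of wheel $j$, define $P$ by
$$s'Ps=\mu\|s\|^2+\sum_{j<J}a_j\Big(29\,|Z_1(s_j)|^2+|Z_1(s_j)+Z_3(s_{j+1})|^2\Big). \tag{7}$$
Clearly $P\succeq\mu I$. By (5), the sum in (7) is at most
$$\sum_{j\le J}\frac{\pi^2}{4n_j}\big(31\cdot3^j+18\cdot3^{j-1}\big)\|s_j\|^2\le92K\|s\|^2.$$
Hence $\|P\|/\mu\le C_0K$, where $C_0=3\cdot10^6$.

In the initial state $s^0$, wheels $0,\dots,J-1$ are in position $0$, wheel $J$ is in position $\pi/6$, and the padding equals $+1$. We choose $h$ with the signs of $s^0$, as follows.

- On wheel $J$ and the padding, $|h_i|$ exceeds $\|Ps\|_\infty$ for every sign vector $s$. These coordinates never change.
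- Elsewhere, $|h_i|$ is positive and smaller than the magnitude of every nonzero entry of every such $Ps$.

Then $h+Ps$ never has a zero entry. On the moving wheels, $h$ only decides the sign where $Ps$ vanishes.

### 4.3 The motion of the train

Suppose that the wheels are in positions $\theta_0,\dots,\theta_J$. We track positions as real numbers, without reducing them modulo $2\pi$. For $0\le j<J$, define the *lag* and the *torque*
$$\psi_j=3\theta_{j+1}-\theta_j,\qquad \tau_j=\sin\psi_j-\sin\psi_{j-1},\qquad\text{where }\psi_{-1}=0.$$

**Lemma 4.2.** *After one step of (4), each wheel $j<J$ is in a position $\theta_j+\Delta_j$, where:*

*(i) $\Delta_j$ lies between $0$ and $\tau_j/4$.*

*(ii) If $\Delta_j=0$, then $\tau_j\le59/n_j+2\mu n_j3^{-j}$.*

*Proof.* Index wheel $j$ by $\omega=\theta_j+x$, where $x$ ranges over the odd multiples of $\pi/(2n_j)$ in $(-\pi/2,\pi/2)$. Differentiate (7), using (5) and the identity $\operatorname{Re}(e^{-\mathrm i\alpha}\,\mathrm i\,e^{\mathrm ir\omega})=\sin(\alpha-r\omega)$. By the recursion for $a_j$, the entry of $Ps$ at $\omega$ is $a_j\sigma_jH(x)$, where
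$$H(x)=G(x)-\frac{\mu}{a_j\sigma_j}\operatorname{sgn}x,$$
$$G(x)=-30\sin x+\sin(\psi_j-x)-\big[\sin(\psi_{j-1}+3x)+\sin3x\big].$$
The bracket is absent when $j=0$. In all cases $G(0)=\tau_j$.

For $\pi/3\le|x|\le\pi/2$, the value $H(x)$ has the sign of $-x$. For $|x|\le\pi/3$, we have $-37\le G'(x)\le-8$, so $H$ is strictly decreasing there. Consequently the new signs are $+1$ to the left of some $\Delta_j\in(\pi/n_j)\mathbb Z$ and $-1$ to its right, however a zero of $H$ is resolved. This is position $\theta_j+\Delta_j$.

If $\Delta_j>0$, the point $x=\Delta_j-\pi/(2n_j)\ge\Delta_j/2$ receives the sign $+1$. Hence
$$0\le H(x)\le\tau_j-8x\le\tau_j-4\Delta_j.$$
The case $\Delta_j<0$ is symmetric. This proves (i).

If $\Delta_j=0$, then $H(\pi/(2n_j))\le0$, so $\tau_j\le37\pi/(2n_j)+\mu/(a_j\sigma_j)$. Part (ii) follows from $\sigma_j\ge1/n_j$ and $a_j\ge3^j/2$. ∎

In words, a wheel follows its torque but is subject to a small static friction. We next show that the gears never slip.

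**Lemma 4.3.** *At all times, every lag lies in $[0,\pi/2]$.*

*Proof.* Initially $\psi_{J-1}=\pi/2$ and the other lags vanish. Suppose that the claim holds at some time. On $[0,\pi/2]$ the sine is increasing and $1$-Lipschitz. Lemma 4.2(i) therefore gives $\Delta_j=w_j(\psi_j-\psi_{j-1})$ for some $w_j\in[0,\frac14]$. The new lag is
$$\psi_j+3\Delta_{j+1}-\Delta_j=(1-w_j-3w_{j+1})\psi_j+w_j\psi_{j-1}+3w_{j+1}\psi_{j+1},$$
where terms containing $w_J$ are omitted. This is a convex combination of numbers in $[0,\pi/2]$. ∎

*Proof of Theorem 4.1.* By Lemma 3.1 and Theorem 2.1(a), the process (4) reaches a fixed point. Let $\ell$ be the first time that it does so.

At that time every $\Delta_j$ is zero. The torques telescope, so Lemma 4.2(ii) and (6) give
$$\sin\psi_{J-1}=\sum_{j<J}\tau_j\le\frac{59\cdot4}{1000}+\frac{2\cdot3019}{25000}<\frac12.$$
Thus $\psi_{J-1}\le\pi/6$, and $\theta_{J-1}=\pi/2-\psi_{J-1}\ge\pi/3$. Since $\psi_j\le\pi/2$, we also have $\theta_j-\pi/4\ge3(\theta_{j+1}-\pi/4)$. It follows that
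$$\theta_0\ge3^{J-1}\pi/12.$$
Wheel $0$ starts in position $0$ and moves by at most $1/4$ per step. Therefore $\ell\ge3^{J-1}$.

It remains to choose the parameters. Let $K=\kappa/C_0$, and let $J$ be the largest integer with $3^{J+1}\le kK$. If $C$ is large enough, then $J\ge1$, $K\ge2\log k$ and $\log k\le\sqrt k/100$. Hence
$$J+1\le\log k+\log K\le\min\{K,\sqrt k/50\}.$$
So $K\ge J$, and (6) gives $\sum_jn_j\le k/2+1006k/2500\le k$, as the construction requires. The condition number is at most $\kappa$, and $\ell\ge3^{J-1}>k\kappa/(27C_0)$. ∎

*Proof of Theorem 2.1(b).* For large $k$, use Proposition 3.2 when $\kappa\le k$ and Theorem 4.1 otherwise. For the finitely many remaining $k$, the product $k\kappa$ is bounded, and $N(k,\kappa)\ge1$ suffices. ∎

**Observation 4.4.** The example also quantifies the linear rate in [6, Theorem 5.1]. Let $D_t$ be the excess of $f(\beta^t)$ over the final objective value. Lemma 2.2 gives
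$$D_{t+1}\le\Big(1-\frac1{4k\kappa}\Big)D_t\qquad\text{whenever }r_t\ge1.$$
On the gear train, $r_t\ge1$ for $1\le t\le\ell$, so the same lemma shows that $D_{\lceil\ell/2\rceil}$ is still a constant fraction of $D_1$. In the range of Theorem 4.1, no contraction factor better than $1-O(1/(k\kappa))$ is therefore possible.

**Observation 4.5.** The trajectory has no ties, so it survives all sufficiently small perturbations of $(X,y)$.

Since the iterates are positive, the trajectory is also unchanged if Step 2 solves the weighted Lasso with weight $\eta$ on $S_t$ and $\eta+\lambda$ elsewhere, as in reweighting methods [13]. For $t\ge1$, the set $S_t$ consists of the coefficients above the fixed level $\lambda(M+\mu/2)$. The lower bound thus applies to Zhang's multi-stage method [19] too, with that clipping level, the added term $\eta\|\beta\|_1$, and starting point $\beta^1$.

## 5 Small values of $k$

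The gear train needs $k$ to be at least of order $\log^2\kappa$. Here we use many features and few selected ones. Section 5.1 builds a track along which one selected feature advances. Section 5.2 nests tracks, so that each advance waits for a complete run of a faster process.

### 5.1 Relays and tracks

**Definition 5.1.** A *$j$-relay of length $\ell\ge1$ and height $R\ge1$* consists of a matrix $P\succeq0$, a threshold vector $\vartheta$, and binary vectors $x^0,\dots,x^\ell$ with at most $j$ ones each. Setting $x^{\ell+1}=x^{\ell+2}=0$, we require the following.

1. For $0\le t\le\ell+1$, the *score* $(Px^t-\vartheta)_i$ is at least $1$ if $x_i^{t+1}=1$, and at most $-1$ otherwise.
2. Some coordinate $z$ equals one in $x^\ell$ and in no earlier state.
3. For all $t$, $(x^t)'Px^t\le R$.

Each state determines the next, and the sequence ends at zero. Hence $x^{t+1}\ne x^t$ for $t\le\ell$.

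**Lemma 5.2.** *If there is a $j$-relay of length $\ell$ with $j\le k$, then $N(k,1+4\|P\|)\ge\ell$.*

*Proof.* Append $k$ filler coordinates. Put $Q=\operatorname{diag}(P,0)+\frac14I$ and $b=(-\vartheta,\tilde b)$, where $\tilde b$ has distinct entries in $(0,\frac14)$. Let $S_0$ be the support of $x^0$, completed by fillers.

If the relay part of $\mathbf 1_{S_t}$ is $x^t$, then the relay entries of $b+Q\mathbf 1_{S_t}$ are at least $1$ on the support of $x^{t+1}$ and at most $-\frac34$ elsewhere. The filler entries are distinct and lie in $(0,\frac12)$. So $S_{t+1}$ is the support of $x^{t+1}$, completed by fillers, and Lemma 3.1 applies. ∎

Fix an integer $n\ge1$, a number $A>0$, points $u_i\in[0,5n]$ at mutual distance at least $1$, and numbers $\rho_i\in[0,1]$. The associated *track* is
$$W_{ii'}=A\exp\Big(-\frac{(u_i-u_{i'})^2}{2n}-\frac{u_i+u_{i'}}n\Big),\qquad \zeta_i=A\exp\Big(-\frac{2u_i}n+\frac{1-\rho_i}{2n}\Big).$$
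The matrix $W$ is a diagonal rescaling of a Gaussian kernel matrix, so $W\succeq0$. Its diagonal entries are at most $A$, and its row sums give $\|W\|\le4A\sqrt n$. Direct substitution shows that
$$W_{ii'}-\zeta_i=\zeta_i\big(e^{d_{ii'}/(2n)}-1\big),\qquad d_{ii'}=\rho_i-(u_i-u_{i'}-1)^2. \tag{8}$$
This difference has the sign of $d_{ii'}$. With $c_0=e^{-10}/8$, we also have
$$\zeta_i\ge c_0A/n,\qquad\quad |W_{ii'}-\zeta_i|\ge c_0A/n\ \text{ whenever }|d_{ii'}|\ge\tfrac12. \tag{9}$$

**Example 5.3.** Take $u_i=i$ for $0\le i\le n$, with $\rho_i=\frac12$ and $A=n/c_0$. Then $d_{ii'}=\frac12$ if $i=i'+1$, and $d_{ii'}\le-\frac12$ otherwise. The successive unit vectors form a $1$-relay with length $n$, height $O(n)$ and matrix norm $O(n^{3/2})$.

### 5.2 Nesting

**Lemma 5.4.** *There is an absolute constant $C_1$ with the following property. Given an integer $n\ge1$ and a $j$-relay with matrix $P$, length $\ell$ and height $R$, there is a $(j+1)$-relay with length $n(\ell+1)$, height $C_1nR$, and matrix norm at most $C_1(\|P\|+n^{3/2}R)$.*

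*Proof.* Take a track with $A=n(R+2)/c_0$ and two kinds of coordinates:

- *launch* coordinates $l_s$ at $u=3s-\frac32$, with $\rho=\frac14$, for $1\le s\le n+1$;
- *waiting* coordinates $w_s$ at $u=3s$, with $\rho=1$, for $1\le s\le n$.

By (8),
$$d_{w_s,l_s}=\tfrac34,\qquad d_{w_s,w_s}=d_{l_{s+1},w_s}=0,$$
and every other $d_{ii'}$ is at most $-\frac34$.

Let $v$ be the vector of track coordinates, and add $n$ copies $x_1,\dots,x_n$ of the coordinates of the given relay. The new matrix is that of the positive semidefinite form
$$v'Wv+\sum_{s=1}^n(x_s+v_{l_s}x^0)'P(x_s+v_{l_s}x^0)+\frac12\sum_{s=1}^nq_s^2,\qquad q_s=x_{s,z}+v_{l_{s+1}}-v_{w_s}. \tag{10}$$
The copies keep their thresholds. The track thresholds are $\zeta_i+\frac14$ at waiting coordinates and $\zeta_i-\frac14$ at launch coordinates.

We claim that for $s=1,\dots,n$ the state evolves as
$$l_s\ \to\ (w_s,x^1)\ \to\ \cdots\ \to\ (w_s,x^\ell)\ \to\ l_{s+1},$$
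and then $l_{n+1}\to0\to0$. Here $x^t$ is placed in copy $s$, and all coordinates not displayed are zero. In each of these states, every $|q_{s'}|$ is at most $1$. We check the scores in three groups.

*The copies.* Copy $s$ receives the scores of $x^0$ in state $l_s$, those of $x^t$ in state $(w_s,x^t)$, and those of the zero state otherwise. The last term of (10) changes them by at most $\frac12$. Their signs are correct, with margin $\frac12$.

*Track coordinates with $d_{ii'}\ne0$, where $i'$ is the occupied track coordinate.* By (9), the track contributes the correct sign with magnitude at least $R+2$. The second term of (10) contributes either zero or $(x^0)'Px^t$, which has magnitude at most $R$. The last term and the threshold shift together contribute at most $\frac34$ in magnitude. So the sign is preserved, with margin at least $1$. The same estimate covers the zero state.

*The coordinates $w_s$ and $l_{s+1}$ in state $(w_s,x^t)$.* The track contribution (8) and the second term of (10) both vanish. We have $q_s=-1$ for $t<\ell$ and $q_s=0$ for $t=\ell$. The two scores are therefore $(\frac14,-\frac14)$ for $t<\ell$ and $(-\frac14,\frac14)$ for $t=\ell$, as required.

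Multiplying the matrix and thresholds by $4$ restores margin $1$. The coordinate $l_{n+1}$ serves as the new $z$. The height is at most $4(A+R+\frac12)$, and the norm is at most $4(4A\sqrt n+2\|P\|+2R+\frac32)$. ∎

*Proof of Theorem 2.1(c) and of the lower bound in (d).* Fix $K\ge1$. Start from Example 5.3 with $n=\lceil K^{2/3}\rceil$, and form level $j$ by Lemma 5.4 with $n=\lceil K^{2\cdot3^{-j}}\rceil$. By induction, for an absolute constant $C_2\ge1$, we obtain a $j$-relay with
$$\ell\ge K^{1-3^{-j}},\qquad R\le C_2^jK^{1-3^{-j}},\qquad \|P\|\le C_2^jK.$$
Apply Lemma 5.2 with $K=\kappa/(5C_2^j)$. This gives
$$N(k,\kappa)\ge\frac{\kappa^{1-3^{-j}}}{5C_2^j}\qquad(1\le j\le k),$$
a bound that holds trivially if $K<1$. The choice $j=k$ proves the lower bound in (d).

For (c), take $j=\min\{k,1+\lfloor\log_3\log_2\kappa\rfloor\}$. Then $\kappa^{3^{-j}}\le2$, so $N(k,\kappa)\ge c\kappa/(\log_2\kappa)^{C}$. If $\kappa>e^{\sqrt k/100}$, then $k\le10^4\log^2\kappa$, and we may insert the factor $k$ after changing the constants. Otherwise part (b) applies. ∎

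Appendix A completes the proof of Theorem 2.1.

## 6 Conclusions

The finite-termination guarantee of [6] can be sharpened to $O(k\kappa)$ Lasso solves under the usual sign convention. For $2\le\kappa\le\max\{k,e^{\sqrt k/100}\}$, it can be improved no further, apart from the constant. Starting from the Lasso or from least squares does not prevent superpolynomial behavior. These are worst-case statements, and the constants in the gear train are large.

Several questions remain. We have not determined the exponent of $\kappa$ for fixed $k\ge2$, whether the logarithmic loss in Theorem 2.1(c) is necessary, or the exact worst case in terms of $p$ alone. Our results also do not address the augmented Lagrangian method of [6].

## Appendix A. Additional proofs

This appendix proves the upper bounds in Theorem 2.1(d). After rescaling, we may assume that $\lambda=L=1$ and $m=1/\kappa$. Consider a run with iterations $0,\dots,N-1$.

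### A.1 The case $k=1$

The iterates $\beta^1,\dots,\beta^{N-1}$ are distinct, so $\gamma^0,\dots,\gamma^{N-2}$ are distinct. Each is zero or a signed unit vector. Hence a sum of at most $J$ of them, with distinct indices, has norm at most $\sqrt J$.

At most one of these vectors is zero. So there is an interval $I\subseteq[1,N-2]$ of at least $(N-3)/2$ indices on which $r_t=1$ and $e_t\ge\frac12$. Divide $I$ into consecutive blocks of length $J=\lceil\kappa^{1/3}\rceil$, discarding any remainder. Let $E_i\ge J/2$ be the sum of $e_t$ over block $i$. We claim that
$$\sum_{i<l<j}E_l\le12\sqrt{\kappa(E_i+E_j)}\qquad(i<j). \tag{11}$$

Let blocks $i$ and $j$ begin at times $s$ and $t$. For $1\le a\le J$, put
$$\xi_a=\beta^{t+a}-\beta^{s+a},\qquad \chi_a=\gamma^{t+a-1}-\gamma^{s+a-1}.$$
Let $B=\min_a\langle\chi_a,\xi_a\rangle$, attained at $a_*$. By Lemma 2.2(iv), $B$ is at least the left side of (11), and $\|\xi_{a_*}\|^2\le\kappa B$.

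Every sum of consecutive $\chi_a$ has norm at most $2\sqrt J$. Lemma 2.2(i) and Cauchy–Schwarz give
$$\sum_{a<J}\|\xi_{a+1}-\xi_a\|\le2\sqrt{J\kappa(E_i+E_j)}.$$
Summation by parts around $a_*$ now yields
$$JB\le\sum_a\langle\chi_a,\xi_a\rangle\le2\sqrt{J\kappa B}+4J\sqrt{\kappa(E_i+E_j)}.$$
Since $2\sqrt{J\kappa B}\le JB/2+2\kappa$, we obtain $B\le4\kappa/J+8\sqrt{\kappa(E_i+E_j)}$. Finally $\kappa/J\le\sqrt{\kappa J}\le\sqrt{\kappa(E_i+E_j)}$, which proves (11).

Keep $2M$ consecutive blocks, with $M$ as large as possible, and let $U_r$ be the total over the central $2r$ blocks. Then $rJ\le U_r\le2\kappa$, and (11) gives $U_{r+1}\ge U_r+U_r^2/(144\kappa)$. Hence
$$\frac1{U_r}-\frac1{U_{r+1}}\ge\frac1{144\kappa+U_r}\ge\frac1{146\kappa}\qquad(1\le r<M).$$
If $M>J$, summing from $r=J$ gives $M-J\le146\kappa/J^2\le146J$. So in every case $M\le147J$. Since $|I|<(2M+2)J$, we conclude that $N=O(\kappa^{2/3})$. ∎

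### A.2 A power saving for every $k$

In this subsection, constants and the meaning of "small" depend only on $k$. We may assume that $\kappa$ is large.

We use the sunflower lemma [8]: among more than $j!(J-1)^j$ distinct sets of size $j$, there are $J$ whose pairwise intersections are all equal.

Let $g(\gamma)$ be $1/\kappa$ times the minimizer of $f_1-\langle\gamma,\cdot\rangle$. Strong monotonicity gives
$$\|g(\gamma)-g(\tilde\gamma)\|^2\le\langle\gamma-\tilde\gamma,\ g(\gamma)-g(\tilde\gamma)\rangle. \tag{12}$$
Let $\Gamma_j$ be the image under $g$ of the vectors in $\{0,\pm1\}^p$ with at most $j$ nonzero entries. Then $\Gamma_0$ is a single point, and $g_t:=\beta^t/\kappa\in\Gamma_k$ for $1\le t\le N-1$.

**Claim 1.** *A ball of radius $\delta\ge1/\kappa$ contains $g_t$ for at most $O(\kappa\delta)$ times $t$.*

If $g_s$ and $g_t$ lie in the ball and $s<t$, Lemma 2.2(iv) gives $e_s+\dots+e_{t-2}\le4\sqrt k\,\kappa\delta$. By the proof of Theorem 2.1(a), any $k+1$ consecutive indices in $[1,N-2]$ include an index $u$ with $r_u\ge1$, and hence $e_u\ge\frac12$. So $t-s=O(\kappa\delta)$.

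**Claim 2.** *Let $1\le j\le k$ and let $\delta$ be small. If $\operatorname{dist}(x,\Gamma_{j-1})>\delta$, then at most $\delta^{-4k}$ points of $\Gamma_j$ lie within $\delta^3$ of $x$.*

These points come from vectors with exactly $j$ nonzero entries, which we regard as $j$-element subsets of $\{1,\dots,p\}\times\{\pm\}$. Suppose that there are more than $\delta^{-4k}$ of them. The sunflower lemma then gives $J=\lceil\delta^{-3}\rceil$ such vectors of the form $\bar\gamma+\pi_i$, with
$$g(\bar\gamma)\in\Gamma_{j-1},\qquad \|\pi_i\|\le\sqrt k,\qquad \Big\|\sum_i\pi_i\Big\|\le\sqrt{kJ}.$$
Put $D=\|x-g(\bar\gamma)\|>\delta$. Averaging (12) over the pairs $(\bar\gamma+\pi_i,\bar\gamma)$ gives
$$(D-\delta^3)^2\le D\sqrt{k/J}+\sqrt k\,\delta^3\le\sqrt k\,(\delta^{1/2}+\delta)D^2.$$
This is impossible for small $\delta$.

**Claim 3.** *There is $q\ge1$ such that, for small $\delta$, every finite sequence in $\Gamma_k$ with consecutive distances at most $\delta^q$ has diameter at most $\delta$.*

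We prove this for $\Gamma_j$ by induction on $j$. The case $j=0$ is trivial. Suppose that it holds for $\Gamma_{j-1}$ with exponent $q$, and put $\varepsilon=\delta^{3q}$.

Consider a sequence in $\Gamma_j$ with steps at most $\varepsilon^{4k+4}$ and diameter greater than $\delta$. It leaves the ball of radius $\varepsilon^3$ around each of its terms, so each such ball contains at least $\varepsilon^{-4k-1}$ distinct terms. By Claim 2, every term is within $\varepsilon$ of $\Gamma_{j-1}$.

The nearest points of $\Gamma_{j-1}$ form a sequence with steps at most $3\varepsilon\le(\delta^2)^q$, and hence with diameter at most $\delta^2$. The original diameter is then at most $\delta^2+2\varepsilon\le\delta$, a contradiction. So the exponent $3q(4k+4)$ works for $\Gamma_j$.

**Counting the iterations.** Take $q$ from Claim 3, and put $a=8q+4k+1$ and $\delta_j=\kappa^{-a^{j-k}}$ for $0\le j\le k$. The *class* of a time $t$ is the least $j$ with $\operatorname{dist}(g_t,\Gamma_j)\le\delta_j$. By Claim 1, class $0$ contains $O(\kappa\delta_0)$ times.

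Fix $j\ge1$ and write $\delta=\delta_{j-1}$, so that $\delta_j=\delta^a$. Lemma 2.2 gives $\sum_t\|g_{t+1}-g_t\|^2\le4k$. Cutting the run at every step longer than $\delta^{4q}$ therefore leaves $O(\delta^{-8q})$ pieces. By Claim 3, each piece has diameter at most $\delta^4$.

Suppose that a piece contains a time $t$ of class $j$. Every class-$j$ iterate in that piece lies within $\delta_j$ of a point of $\Gamma_j$ whose distance from $g_t$ is at most $\delta^4+\delta_j\le\delta^3$. By Claim 2 there are at most $\delta^{-4k}$ such points. By Claim 1, class $j$ therefore contains
$$O\big(\delta^{-8q}\cdot\delta^{-4k}\cdot\kappa\delta^a\big)=O(\kappa\delta)=O(\kappa\delta_0)$$
times in all. Summing over the classes gives $N=O(\kappa^{1-\epsilon_k})$ with $\epsilon_k=a^{-k}$. ∎
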